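\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ev}{\mathbb{E}}

\title{Tight Bounds on the Power of Duplication\\ in Rings of Rational Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rational agents know only that the size of their network lies in $[\alpha,\beta]$, one of them can cheat by posing as many. Afek, Mansour, Rafaeli and Sulamy gave a Knowledge Sharing algorithm for synchronous rings in which a cheater gains nothing if $\beta\le 2\alpha-1$, but can dictate the output of the smallest ring once $\beta\ge2\alpha$. We ask what the best protocol can guarantee beyond that point.

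For $k$ possible outputs and private links, the answer is a step function. In a synchronous ring with $m\alpha\le\beta\le(m+1)(\alpha-1)$, no protocol keeps the cheater's worst-case winning probability below $k^{-1/m}$. A new algorithm attains exactly $k^{-1/m}$ for sums in the $m$-th power of a finite abelian group. A variant handles every Knowledge Sharing function, losing for fixed $m$ a factor polylogarithmic in the number of input values. In asynchronous rings the same results hold for all $3\le\alpha\le\beta$, with $m=\lfloor\beta/(\alpha-1)\rfloor$.

As an application, consider synchronous rings with a uniform prior on $[\alpha,\beta]$ and $k=2s^2$ outputs, for an integer $s\ge2$. The largest $\beta$ for which some such Knowledge Sharing problem has an equilibrium is $2\alpha+\alpha/(s-1)$, up to an additive constant.
\end{abstract}

\section{Introduction}

The guarantees that a distributed algorithm can offer to selfish participants depend on what they know in advance. In Knowledge Sharing \cite{AGLS}, the agents compute a function of their private inputs. The function has $k$ equally likely values, and each agent would like one particular value to come out. If the agents do not know their number $n$, a cheater can invent additional agents and act on their behalf.

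Afek, Mansour, Rafaeli and Sulamy \cite{AMRS} studied this deviation when it is known that $\alpha\le n\le\beta$. Their ring algorithm withstands a cheater posing as up to $n$ agents, so it is an equilibrium whenever $\beta\le2\alpha-1$. A cheater that poses as more than $n$ agents without being noticed controls the output of that algorithm completely. Their bounds for uniform and geometric priors come from weighing this complete control against the risk of being noticed. How much control \emph{every} protocol must concede was not determined.

Consider, for instance, a synchronous ring of at least $1000$ agents that draws a $128$-bit string as the XOR of their inputs. If $\beta=1999$, the cheater obtains its favorite string with probability $2^{-128}$. We show that for $\beta=2000$ the best possible guarantee is $2^{-64}$. One might expect the guarantee to keep deteriorating as $\beta$ grows, but it is still exactly $2^{-64}$ for $\beta=2997$, where two thirds of the apparent ring may be fake. For $\beta=3000$ no protocol does better than $2^{-128/3}$. The threshold of \cite{AMRS} is thus the first in a sequence of steps, one near each multiple of $\alpha$.

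The idea of the algorithm is as follows. We let $m+1$ evenly spaced agents hold secrets, so that at least one of them is honest. Giving each secret its own part of the output would protect only a $1/(m+1)$ fraction of the output. Instead, the output is determined by the \emph{differences} between consecutive secrets. These sum to zero around the ring, so there are only $m$ parts, and each difference accounts for a $1/m$ fraction. All the secrets then travel clockwise at the same speed. As a result, the cheater must supply the secret preceding an honest one before the honest one reaches it.

Table~\ref{tbl} lists the results. The first four rows bound the probability that a cheater obtains its preferred output, for the worst $n\in[\alpha,\beta]$. The asynchronous rows address a direction left open in \cite{AMRS}. The last row concerns exact equilibrium under a uniform prior, where the range given in \cite{AMRS} is $\beta\le(2\alpha-2)(k-1)/(k-2)$. For the XOR of three-bit inputs that is about $7\alpha/3$. We reach $3\alpha-5$, and prove that no protocol reaches $3\alpha-1$.

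\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Ring & Knowledge & Every protocol & Achieved \\ \hline
Synchronous & $\beta\le2\alpha-1$ & $\ge1/k$ & $1/k$ \cite{AMRS} \\ \hline
Synchronous & $m\alpha\le\beta\le(m+1)(\alpha-1)$ & $\ge k^{-1/m}$ & $k^{-1/m}$ * \\ \hline
Asynchronous & $m=\lfloor\beta/(\alpha-1)\rfloor$ & $\ge k^{-1/m}$ & $k^{-1/m}$ * \\ \hline
Asynch., public links & any $\alpha\le\beta$ & $\ge k^{-(\alpha-1)/\beta}$ & \\ \hline
Synchronous & uniform prior, $k=2s^2$ &
\shortstack{\strut no equilibrium\\ if $\beta\ge\beta^*-1$} &
\shortstack{\strut equilibrium\\ if $\beta\le\beta^*-5$ **} \\ \hline
\end{tabular}
\caption{Results for $\alpha\ge3$. Here $S$ is an abelian group of order $s\ge2$ and $\beta^*=2\alpha+\alpha/(s-1)$.
(*) For sums in $S^m$; other functions are treated in Theorem~\ref{thm:any}. (**) For sums in $S^2\times\mathbb Z_2$.}
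\label{tbl}
\end{table}

\subsection{Related Work}

Protocols for networks of rational agents were developed by Abraham, Dolev and Halpern \cite{ADH} and by Afek, Ginzberg, Landau Feibish and Sulamy \cite{AGLS}. We use their method of passing values around a ring and checking them on return, and the buffering rule of \cite{ADH} for asynchronous rings. Yifrach and Mansour \cite{YM} analyzed that rule against coalitions.

The closest work is \cite{AMRS} and its earlier version \cite{ARS}. The latter argues that some deviation pays once a cheater can pose as more than $n$ agents. Bank, Sulamy and Waserman \cite{BSW} study duplication with a limited $id$ space, again using an algorithm that such a cheater controls completely.

Our lower bounds rest on a product inequality of the kind proved by Kitaev for quantum coin flipping. It was extended to many parties by Ambainis, Buhrman, Dodis and R\"ohrig \cite{ABDR} and to dice by Aharon and Silman \cite{AS}. Sikora \cite{Sikora} observed that a classical protocol meets it for $m$ known parties, one of them honest, when $k$ is an $m$-th power. We prove the version we need by the random continuation attack (see \cite{HO}), and do not claim the inequality itself as new. The difficulty on a ring is that the possible sets of honest agents overlap, so that no $m$ positions need meet all of them.

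Goldreich, Goldwasser and Linial \cite{GGL} studied the full-information model, in which all messages are public. There, some $t$ of $N$ players can raise the probability of an outcome from $p$ to $p^{1-t/N}$, so the exponent is at most the honest fraction. They also gave two-party protocols for arbitrary functions that are optimal up to polylogarithmic factors. Gradwohl, Vadhan and Zuckerman \cite{GVZ} gave selection protocols in that model for a dishonest majority. Our algorithm uses private links to obtain an exponent larger than the honest fraction. Saving one dimension by taking differences around a cycle is a familiar device in index coding \cite{BBJK}.

\section{Model}

We follow \cite{AMRS}. The network is an oriented bidirectional ring of $n\ge3$ computationally unbounded agents, all running the same program. A message is seen only by the two ends of its link. In a \emph{synchronous} ring all agents start together, and each chooses its messages for a round before receiving that round's messages. Unless stated otherwise, the agents know integers $3\le\alpha\le\beta$ with $\alpha\le n\le\beta$.

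The private data of an agent are its $id$, input, preferred output and random coins. They are independent and identically distributed across agents, and independent of $n$. Collisions between real and invented $id$s are disregarded in \cite{AMRS}. We make this precise by drawing $id$s uniformly from $[0,1]$. All spaces are standard Borel and all strategies are measurable.

\subsection{Knowledge Sharing}

Inputs are uniform in a finite set $D$ and independent of the other data. For each ring size, a function $q$ maps the inputs, listed clockwise from the largest $id$, to one of $k\ge2$ outputs. It has the \emph{Full Knowledge} property: if all inputs but one are fixed and the remaining one is uniform, then the value of $q$ is uniform. The main example is the sum in an abelian group of order $k$.

A protocol is \emph{correct} on a ring size if, when everyone follows it, all agents output the value of $q$ with probability $1$. Protocols must be correct on every size that the agents consider possible. We place no bound on time or communication.

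\subsection{Winning Probability and Equilibrium}

A single agent, the \emph{cheater}, may use any strategy. The other $h=n-1$ agents are \emph{honest}. A cheater that prefers $x$ \emph{wins} if all honest agents output $x$. Its utility is then $1$, since it can output $x$ as well, and otherwise its utility is $0$. An honest agent may \emph{abort} by outputting $\bot$.

\begin{definition}[Winning Probability]
For a protocol $\Lambda$ and a distribution $\sigma$ on sizes, $W_\Lambda(\sigma)$ is the supremum, over outputs $x$ and strategies, of the probability of winning when $n\sim\sigma$ is not told to the cheater. We write $W_\Lambda(n)$ when $\sigma$ is concentrated on $n$, and set $W_\Lambda=\max_{\alpha\le n\le\beta}W_\Lambda(n)$.
\end{definition}

Following the protocol wins with probability $1/k$. So $\Lambda$ is a (Bayes--Nash) \emph{equilibrium} for the prior $\sigma$ if $W_\Lambda(\sigma)\le1/k$. The supremum includes deviations that begin in a later round, or only after certain histories.

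\subsection{Asynchronous Rings}

In an \emph{asynchronous} ring, a schedule fixed in advance lists events of two kinds. In a \emph{step}, an agent reads the messages delivered to it and sends at most one message to each neighbor. In a \emph{delivery}, a directed link delivers its oldest pending message, if it has one. Every agent and every directed link appears infinitely often. Correctness is required for all schedules, and the supremum in $W_\Lambda(n)$ also ranges over schedules.

\section{Algorithms}

We first describe the building blocks, then the algorithm for sums, and then the variant for arbitrary functions.

\subsection{Circulating Values}

All messages travel clockwise, and each is tagged with its phase and its number in that phase. An agent aborts if a message is malformed or is not the one expected next. In a synchronous ring it also aborts if a message is missing.

In \texttt{Wake-Up}, each agent sends its $id$ and then forwards the $id$s it receives until its own returns. Let $N$ be the number of $id$s it received, including its own. It aborts if an $id$ repeats, if the count exceeds $\beta$, or if $N<\alpha$. It now has a cyclic list of $N$ \emph{positions}, which it numbers $0,\dots,N-1$ clockwise from the largest $id$.

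In \texttt{Circulate}, each agent starts with a value, possibly empty. It sends $N$ messages: its own value, followed by the first $N-1$ values it receives. It records the $r$-th value received as that of the position $r$ steps behind it. It aborts if the $N$-th value received is not its own.

In a synchronous ring each agent sends one message per round. In an asynchronous ring we apply the buffering rule of \cite{ADH} to the messages that follow \texttt{Wake-Up}. The agent at position $0$ sends its $t$-th message after receiving $t-1$ messages, and every other agent sends its $t$-th message after receiving $t$. So the $t$-th messages form a wave that starts and ends at position $0$.

For the analysis, let $a_1,\dots,a_h$ be the honest agents in clockwise order after the cheater. An execution is \emph{clean} if they all finish without aborting. The cheater can win only in a clean execution. The \emph{setup} consists of $n$, the schedule, the honest $id$s, and the cheater's data and coins.

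\begin{lemma}\label{lem:circ}
The following hold in every clean execution.
\begin{enumerate}
\item[(a)] All honest agents obtain the same $N\ge h$ and the same cyclic list, in which $a_1,\dots,a_h$ are consecutive. The list is determined by the setup. We call the other $d=N-h$ positions \emph{fake}, and name them $a_0,a_{-1},\dots,a_{1-d}$ going counterclockwise.
\item[(b)] In \texttt{Wake-Up} and in each \texttt{Circulate}, every honest agent records the true value for each honest position, and the cheater's $r$-th message for the fake position $a_{1-r}$. For $r\le h$, the $r$-th message that the cheater receives is the value of $a_{h+1-r}$.
\item[(c)] Counting only messages after \texttt{Wake-Up}, the cheater sends $t$ messages before it receives its $t$-th. The exception is an asynchronous ring with position $0$ honest, where it sends at least $t-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
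The number of \texttt{Wake-Up} messages that $a_i$ sends equals its value of $N$. Because of the tags, $a_{i+1}$ aborts unless it has the same value. In each phase, $a_{i+1}$ receives the value of $a_i$ followed by the first $N-1$ values that $a_i$ received. The last value that $a_i$ received is its own, so the two sequences are cyclic shifts of each other. Hence all honest agents record the same value for each position, and each has checked its own. Their $id$s are distinct, so $N\ge h$. The message numbers in (b) follow from the forwarding rule.

Until the first honest agent completes \texttt{Wake-Up}, the execution depends only on the setup. That agent's list is the common one, which finishes (a).

In a synchronous ring, (c) holds because the two $t$-th messages are sent in the same round. In an asynchronous ring, apply the buffering rule to $a_h,a_{h-1},\dots,a_1$ in turn. The message number drops by one at position $0$ and nowhere else.
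\end{proof}

Fix an integer $m\ge1$. For $j=0,\dots,m$, \emph{pole} $j$ is the position $\lceil jN/(m+1)\rceil \bmod N$. Pole indices are taken modulo $m+1$, and poles may coincide if $N\le m$. Let $g_j$ be the clockwise distance from pole $j-1$ to pole $j$. Then
\begin{equation}\label{eq:gaps}
g_j\le\Big\lceil\frac N{m+1}\Big\rceil\quad\text{for all } j,
\qquad\text{and}\qquad g_0=\Big\lfloor\frac N{m+1}\Big\rfloor .
\end{equation}

\begin{lemma}\label{lem:pole}
Fix a setup with $N\le(m+1)h$ in a synchronous ring, or $N<(m+1)h$ in an asynchronous ring. Then some honest pole $j$ has the following property. If pole $j-1$ is fake, then in each \texttt{Circulate} of a clean execution, the cheater sends the value of pole $j-1$ before it receives the value of pole $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:gaps} all gaps are at most $h$, so the $h$ consecutive honest positions contain a pole. Take $j=0$ if position $0$ is honest, and any honest pole otherwise. Let pole $j$ be $a_i$.

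By Lemma~\ref{lem:circ}(b), its value is message number $h+1-i$ among those the cheater receives. If pole $j-1$ is fake, it is $a_{i-g_j}$, and its value is message number $g_j+1-i$ among those the cheater sends. Since $g_j\le h$, Lemma~\ref{lem:circ}(c) gives the claim outside its exceptional case. In the exceptional case $j=0$ and $N<(m+1)h$, so $g_0\le h-1$ and the claim follows again.
\end{proof}

\subsection{Knowledge Sharing for Sums}

Let $S$ be an abelian group of order $s\ge2$, and let $q$ be the sum in $S^m$, so that $k=s^m$. This includes the XOR of bit strings whose length is a multiple of $m$. For $z=(z_0,\dots,z_m)\in S^{m+1}$ define the homomorphism
\[
c(z)=(z_1-z_0,\ z_2-z_1,\ \dots,\ z_m-z_{m-1})\in S^m .
\]
The value $c(z)$ determines $z_j-z_{j-1}$ for all $m+1$ indices $j$, since $z_0-z_m$ is minus the sum of its coordinates.

\begin{algorithm}[H]
\caption{Sum in $S^m$ (for an agent $v$ with input $i_v$)}
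\label{alg:sum}
\begin{algorithmic}[1]
\State Run \texttt{Wake-Up}.
\State For each pole $j$ located at $v$, draw a uniform secret $z_j\in S$. Let $z^v\in S^{m+1}$ contain these secrets and zeros elsewhere. Set $y_v=i_v-c(z^v)$.
\State Start \texttt{Circulate} with $y_v$, and pause it after $N-\alpha+1$ messages.
\State Run a complete \texttt{Circulate} with the secrets of $v$.
\State Finish the paused \texttt{Circulate}.
\State Output $\sum_u y_u+c(z)$, computed from the recorded values.
\end{algorithmic}
\end{algorithm}

The algorithm is correct because $\sum_u z^u=z$. In a synchronous ring it takes $3N$ rounds. The pause matters only in Section~\ref{sec:uniform}.

\begin{theorem}\label{thm:sum}
Suppose that $\beta\le(m+1)(\alpha-1)$ in a synchronous ring, or $\beta<(m+1)(\alpha-1)$ in an asynchronous ring. Then Algorithm~\ref{alg:sum} has $W_\Lambda\le1/s=k^{-1/m}$.
\end{theorem}

\begin{proof}
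Fix a strategy, a preferred output $x$, and a setup that admits a clean execution. Since $N\le\beta$ and $h\ge\alpha-1$, Lemma~\ref{lem:pole} provides an honest pole $j$. The inputs are uniform, so the honest values $y_v$ and the honest secrets are all independent and uniform. Fix all of them except $z_j$. It suffices to show that the cheater wins for at most one value of $z_j$.

Consider two winning executions. Until $z_j$ reaches the cheater, they can differ only in that value, which honest agents merely forward. So up to that moment the cheater sends the same messages in both.

By Lemma~\ref{lem:circ}(c), these include all its messages of Step 3. Since $d=N-h\le N-\alpha+1$, those messages fix $y_u$ for every fake position $u$. So $\sum_u y_u$ is the same in both executions. The recorded $z_{j-1}$ is also the same: either it is honest and was fixed, or it has been sent by Lemma~\ref{lem:pole}.

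Both executions output $x$, so they have the same $c(z)$. Hence they have the same $z_j-z_{j-1}$, and therefore the same $z_j$.
\end{proof}

\subsection{Knowledge Sharing for Any Function}

For a general function there are no differences to take. Instead, each pole first announces a label that narrows its input down to about $k^{1/m}$ candidates. We need labels under which any $m$ poles have few ways to produce a given output.

The proof follows a counting argument of Erd\H os and Tetali \cite{ET}. It uses the sunflower lemma \cite{ER}: among more than $m!\,(r-1)^m$ distinct sets of size $m$, there are $r$ whose pairwise intersections are all equal. Put
\[
L=\big\lceil |D|\,k^{-1/m}\big\rceil,\qquad
r=1+\big\lceil(2m+4)\log_2|D|\big\rceil,\qquad
K=m!\,(r-1)^m .
\]

\begin{lemma}\label{lem:labels}
Let $f$ be a Full Knowledge function on $D^{m+1}$ with $k$ outputs. There are labelings $\lambda_0,\dots,\lambda_m\colon D\to\{1,\dots,L\}$ with the following property. For every index $i$, if we prescribe $w_i$, the labels $\lambda_j(w_j)$ for all $j\ne i$, and the value $f(w)$, then at most $K$ tuples $w\in D^{m+1}$ fit.
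\end{lemma}

\begin{proof}
Choose all labels independently and uniformly. Suppose that more than $K$ tuples fit some prescription, and apply the sunflower lemma to the sets $\{(j,w_j):j\ne i\}$. We obtain a set $J$ of $t$ coordinates, $1\le t\le m$, and $r$ tuples with the same output. These tuples agree outside $J$, differ pairwise in every coordinate of $J$, and have the same labels on $J$.

Fix $J$, the values outside $J$, the labels on $J$, and the output. By Full Knowledge, exactly $|D|^t/k$ tuples have these values and this output. Each gets the required labels with probability $L^{-t}$. These events are independent for tuples that differ pairwise in every coordinate of $J$. So the probability that $r$ such tuples exist is at most
\[
\frac1{r!}\Big(\frac{|D|^t}{kL^t}\Big)^r\le\frac{(k^{t/m-1})^r}{r!}\le\frac1{r!}\le2^{-(r-1)}\le|D|^{-(2m+4)} .
\]
Since $L\le|D|$ and $2\le k\le|D|$, there are at most $2^{m+1}|D|^{m+1}k\le|D|^{2m+3}$ choices for what we fixed. By the union bound, suitable labelings exist.
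\end{proof}

In the next algorithm we assume $N\ge m+1$, so that the poles are distinct. If $N\le m$, the agents use $N-1$ in place of $m$.

\begin{algorithm}[H]
\caption{Knowledge Sharing for an arbitrary $q$}
\label{alg:any}
\begin{algorithmic}[1]
\State Run \texttt{Wake-Up}.
\State \texttt{Circulate} the inputs of the agents that are not poles. Let $f$ be $q$ with these inputs fixed. Take the lexicographically first labelings that satisfy Lemma~\ref{lem:labels} for $f$.
\State \texttt{Circulate} the labels $\lambda_j(w_j)$, where $w_j$ is the input of pole $j$.
\State \texttt{Circulate} the inputs $w_j$. Abort if one does not match its label, and otherwise output $f(w)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:any}
Under the conditions on $\alpha,\beta,m$ in Theorem~\ref{thm:sum}, for every Full Knowledge function, Algorithm~\ref{alg:any} has
\[
W_\Lambda\le2K\,k^{-1/m}=O_m\big(\log^m|D|\big)\cdot k^{-1/m}.
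\]
\end{theorem}

\begin{proof}
Fix a strategy, a preferred output, and a setup that admits a clean execution. Suppose first that $N\ge m+1$. Take the pole $j$ of Lemma~\ref{lem:pole}, and fix all honest inputs except $w_j$. Nothing that depends on $w_j$ is sent before pole $j$ has determined $f$. So $f$ and the labelings are the same in all the resulting clean executions.

Consider the winning values of $w_j$ that have one given label. In their executions, the cheater sends the same messages until it receives $w_j$. By then it has sent the labels of all fake poles, and also $w_{j-1}$ if that pole is fake. So the recorded tuples share $w_{j-1}$, all labels, and the output. By Lemma~\ref{lem:labels} there are at most $K$ of them.

Hence at most $LK$ of the $|D|$ values of $w_j$ win. The bound follows because $L\le2|D|k^{-1/m}$.

If $N\le m$, then Lemma~\ref{lem:pole} applies with $N-1$ in place of $m$, because $h\ge2$. The same argument then gives a smaller bound.
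\end{proof}

\section{Lower Bounds for Every Protocol}

We now show that the exponent $1/m$ cannot be improved. The cheater simulates $m-1$ further copies of the honest part of the ring, and samples their messages conditioned on its preferred output.

\subsection{A Product Inequality}

Consider finitely many parties with independent private data. They publish messages $M_1,\dots,M_T$ in a fixed order of authors. Each message is a function of its author's data and the earlier messages. Let $P$ be the law of the transcript, and let $E$ be a set of transcripts.

For a set $H$ of parties, suppose that all messages of authors outside $H$ are produced by an adversary, from the earlier messages and its own coins. Let $p(H)$ be the supremum of the probability of $E$ over such adversaries.

\begin{lemma}[cf.\ \cite{ABDR,GGL}]\label{lem:product}
If every party lies in exactly $b$ of the sets $H_1,\dots,H_\ell$, then $\prod_{j=1}^\ell p(H_j)\ge P(E)^b$.
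\end{lemma}

\begin{proof}
Publishing a message conditions only the data of its author. By induction, the parties' data remain independent given any prefix of the transcript. An adversary's message does not condition these data at all. So an honest author's message $M_t$ has the same conditional law $P(\cdot\mid M_1,\dots,M_{t-1})$ whether or not other parties are replaced by an adversary.

Assume $P(E)>0$. Let $Q=P(\cdot\mid E)$ and $Z_t=P(E\mid M_1,\dots,M_t)$. Given the earlier messages, the law of $M_t$ under $Q$ has density $Z_t/Z_{t-1}$ with respect to its law under $P$.

Let the adversary against $H$ draw each of its messages from the conditional law under $Q$, or under $P$ if $Z_{t-1}=0$. The transcripts with all $Z_t>0$ lie in $E$ and have $Q$-probability $1$. On them, the resulting law has density
\[
Y_H=\prod_{t:\ \text{the author of $M_t$ is in }H}\frac{Z_{t-1}}{Z_t}
\]
with respect to $Q$. Hence $p(H)\ge\ev_Q[Y_H]$. On the same transcripts $\prod_jY_{H_j}=(Z_0/Z_T)^b=P(E)^b$. By H\"older's inequality,
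\[
\prod_{j}\ev_Q[Y_{H_j}]\ \ge\ \Big(\ev_Q\Big[\prod_jY_{H_j}^{1/\ell}\Big]\Big)^{\ell}=P(E)^b.\qedhere
\]
\end{proof}

\subsection{Lower Bounds in a Ring}

\begin{theorem}\label{thm:lower}
Let $\Lambda$ be a protocol for any Full Knowledge function with $k$ outputs, and let $m\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda$ is correct on synchronous rings of all sizes in a set $\mathcal N$. Let $n_1,\dots,n_m$ be independent samples from a distribution $\sigma$ on $\mathcal N$. Then
\[
W_\Lambda(\sigma)^m\ \ge\ \frac1k\,\Pr[n_1+\dots+n_m\in\mathcal N].
\]
\item[(b)] Suppose that $\Lambda$ is correct on asynchronous rings of all sizes in $[\alpha,\beta]$, and that $m(\alpha-1)\le\beta$. Then $W_\Lambda(\alpha)\ge k^{-1/m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix an output $x$ and a number of rounds $R$. For $j=1,\dots,m$, party $j$ holds $n_j$ and the data of a path $A_j$ of $n_j-1$ agents. Party $0$ holds the data of $m$ further agents $v_1,\dots,v_m$. Together the parties run $\Lambda$ on the ring $v_1A_1v_2A_2\cdots v_mA_m$, whose size is $n_1+\dots+n_m$.

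In each round, party $0$ first publishes the messages sent by $v_1,\dots,v_m$. Then parties $1,\dots,m$ publish the messages that leave their paths. After $R$ rounds, each party $j\ge1$ publishes a bit that says whether all agents of $A_j$ have output $x$. Let $E$ be the event that all these bits are $1$. By correctness and Full Knowledge,
\[
\lim_{R\to\infty}P(E)\ \ge\ \frac1k\,\Pr[n_1+\dots+n_m\in\mathcal N].
\]

A cheater in a real ring of size $n\sim\sigma$ faces a path distributed exactly as $A_j$. It can run any adversary against party $j$. What it must send in a round is part of the message of party $0$, which comes first in that round. It completes the round's transcript after hearing from its neighbors. It need not produce the final bits, which do not affect the honest outputs.

Hence $p(\{j\})\le W_\Lambda(\sigma)$ for $j\ge1$, and trivially $p(\{0\})\le1$. Apply Lemma~\ref{lem:product} to the $m+1$ singletons, and let $R\to\infty$.

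(b) For $m=1$, follow the protocol. For $m\ge2$, use the ring $A_1A_2\cdots A_m$, where each path has $\alpha-1$ agents and there is no party $0$. Its size lies in $[\alpha,\beta]$. Schedule the agents in repeated clockwise sweeps starting from $A_1$, and deliver every message immediately. After its turn in each sweep, party $j$ publishes the messages that left $A_j$. Define the final bits and $E$ as before, after $R$ sweeps. Then $P(E)\to1/k$.

In the real ring of size $\alpha$, use sweeps that start from the cheater. In its step, the cheater sends the messages addressed to $A_j$ since that path's previous turn. There is at most one on each link, and they precede the next message of party $j$ in the transcript. So $p(\{j\})\le W_\Lambda(\alpha)$, and Lemma~\ref{lem:product} applies again.
\end{proof}

\begin{corollary}\label{cor:steps}
Suppose that $m\alpha\le\beta\le(m+1)(\alpha-1)$ in a synchronous ring, or that $m=\lfloor\beta/(\alpha-1)\rfloor$ in an asynchronous ring. Then every Knowledge Sharing protocol has $W_\Lambda\ge k^{-1/m}$. This bound is attained for the sum in $S^m$, and within a factor $O_m(\log^m|D|)$ for every Full Knowledge function.
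\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:lower}, with $\sigma$ concentrated on $\alpha$ in part (a), and Theorems~\ref{thm:sum} and~\ref{thm:any}.
\end{proof}

In particular, in an asynchronous ring, a sum can be computed with no profitable deviation at any size if and only if $\beta\le2\alpha-3$.

\subsection{Private Links Are Necessary}

Algorithm~\ref{alg:sum} relies on a secret staying hidden while it passes between honest agents. Without this, the exponent cannot exceed the honest fraction $(\alpha-1)/\beta$. The following is the ring analogue of the bound of \cite{GGL}.

\begin{theorem}
In an asynchronous ring where the cheater sees every message when it is sent, every Knowledge Sharing protocol has $W_\Lambda(\alpha)\ge k^{-(\alpha-1)/\beta}$.
\end{theorem}

\begin{proof}
Run $R$ sweeps on a ring of size $\beta$. Each agent is a separate party that publishes all its messages, and finally whether it has output $x$. Let $E$ be the event that all have.

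Let $H$ be any $\alpha-1$ consecutive agents. In a real ring of size $\alpha$, schedule the honest agents in the order in which the agents of $H$ move, with a step of the cheater before each. The cheater sees all their messages, so it can run any adversary against $H$. Thus $p(H)\le W_\Lambda(\alpha)$.

Every agent lies in $\alpha-1$ of the $\beta$ choices of $H$. Lemma~\ref{lem:product} gives $W_\Lambda(\alpha)^\beta\ge P(E)^{\alpha-1}$, and $P(E)\to1/k$ as $R\to\infty$.
\end{proof}

\section{How Wide Can the Prior Be?}

In this section the ring is synchronous and $n$ is drawn from a known prior $\sigma$. Duplication now risks making the ring impossibly large, so an exact equilibrium may exist even when $W_\Lambda>1/k$.

\subsection{A Condition for Every Prior}

\begin{corollary}\label{cor:prior}
If some Knowledge Sharing problem with $k$ outputs has an equilibrium for $\sigma$, then independent samples $n_1,n_2\sim\sigma$ satisfy
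\[
\Pr[n_1+n_2\in\operatorname{supp}\sigma]\le1/k .
\]
\end{corollary}

\begin{proof}
Substitute $m=2$ and $W_\Lambda(\sigma)\le1/k$ in Theorem~\ref{thm:lower}(a).
\end{proof}

Two of the priors considered in \cite{AMRS} can be handled immediately.
\begin{enumerate}
\item Their geometric prior on $[\alpha,\beta]$ has $\sigma(\alpha)>1/2$ and $\sigma(\alpha+1)>1/4$. The probability above exceeds $1/4$ if $\beta\ge2\alpha$, and exceeds $1/2$ if $\beta\ge2\alpha+1$. So their range $\beta\le2\alpha-1$ is optimal among all protocols for $k\ge4$. For $k=2,3$ it can be extended by at most one.
\item If the support contains all sufficiently large integers, then Theorem~\ref{thm:lower}(a) gives $W_\Lambda(\sigma)\ge k^{-1/m}$ for all large $m$. So in rings the cheater can win with probability arbitrarily close to $1$.
\end{enumerate}

\subsection{The Uniform Prior}\label{sec:uniform}

For the uniform prior, Corollary~\ref{cor:prior} is essentially sharp for infinitely many $k$. The next theorem covers the XOR of strings of any odd length at least $3$.

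\begin{theorem}\label{thm:uniform}
Let $\sigma$ be uniform on $[\alpha,\beta]$, let $k=2s^2$ for an integer $s\ge2$, and let $\beta^*=2\alpha+\alpha/(s-1)$.
\begin{enumerate}
\item[(a)] If $\beta\ge\beta^*-1$, then no Knowledge Sharing problem with $k$ outputs has an equilibrium.
\item[(b)] If $\beta\le\beta^*-5$, then the sum in $S^2\times\mathbb Z_2$ has an equilibrium, for every abelian group $S$ of order $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=\beta-\alpha+1$ be the number of possible sizes.

(a) Put $\Delta=\beta-2\alpha+1$. By assumption $(s-1)\Delta\ge\alpha$, so $M=\Delta+\alpha\le s\Delta$. Therefore
\[
\Pr[n_1+n_2\le\beta]=\frac{\Delta(\Delta+1)}{2M^2}>\frac1{2s^2}=\frac1k ,
\]
and Corollary~\ref{cor:prior} applies.

(b) Run Algorithm~\ref{alg:sum} on both components together. Use three poles ($m=2$) for $S^2$ and two poles ($m=1$) for $\mathbb Z_2$, with independent secrets. Each $y_v$ now has both components. Step 4 is executed twice, first for the secrets in $S$ and then for those in $\mathbb Z_2$.

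Fix a strategy and a preferred output. We bound the gain from $d$ fake positions, show that $d$ must be chosen with little knowledge of $n$, and then average over $n$.

\medskip\noindent\textbf{Claim 1.} \emph{Given the setup, the cheater wins with probability at most $1/s$. The bound improves to $1/(2s)$ if $d\le h$, and to $1/k$ if $d\le\alpha-2$.}

\smallskip
We have $N\le\beta\le3\alpha-5\le3h$. So the proof of Theorem~\ref{thm:sum}, applied to the first component, gives the bound $1/s$.

If $d\le h$ then $N\le2h$, and Lemma~\ref{lem:pole} applies to both components. It selects honest secrets $z\in S$ and $z'\in\mathbb Z_2$. Fix the honest $y_v$ and all the other honest secrets, and consider two winning executions. The secret $z'$ is circulated only after the cheater receives $z$. So the argument of Theorem~\ref{thm:sum} shows that both executions have the same $z$. Applied next to the second component, it shows that they have the same $z'$. Thus at most one of the $2s$ pairs wins.

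If $d\le\alpha-2$ then $h=N-d>N-\alpha+1$. The value $y_{a_1}$ is the $h$-th message of its \texttt{Circulate} to reach the cheater, so it arrives only in Step 5. By then the cheater has sent all values of all fake positions. With the other honest $y_v$ and all honest secrets fixed, at most one of the $k$ values of $y_{a_1}$ wins. This proves Claim 1.

\medskip
To compare different sizes, fix the cheater's data and coins, and an infinite sequence of distinct $id$s $u_1,u_2,\dots$. In the ring with $h$ honest agents, give $a_{h+1-r}$ the $id$ $u_r$ for $r\le h$. Choosing this sequence at random, independently of $n$, gives the correct distribution of $id$s. So it suffices to bound the winning probability for each fixed choice.

\medskip\noindent\textbf{Claim 2.} \emph{There is an $e\in\{0,1,\dots,\infty\}$, not depending on $h$, such that every clean execution has $d=e$ if $h\ge e$, and $d>h$ if $h<e$.}

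\smallskip
Imagine feeding the cheater the \texttt{Wake-Up} messages $u_1,u_2,\dots$ forever, one per round. Let $e+1$ be the first round in which it sends $u_1$ as a \texttt{Wake-Up} message, with $e=\infty$ if it never does.

In a clean execution, the first $h$ messages it receives are $u_1,\dots,u_h$. So its first $h+1$ messages are those of the imagined run. Also, $u_1$ is the $id$ of $a_h$, which lies $d+1$ positions behind $a_1$. So the cheater sends $u_1$ in round $d+1$ and not earlier. Hence $d\le h$ implies $e=d$, and $d>h$ implies $e>h$. This proves Claim 2.

\medskip
If $e\le\alpha-2$, then $d=e$ in all clean executions, and Claim 1 gives the bound $1/k$. So assume $e\ge\alpha-1$. Winning requires $h+d\le\beta$, which leaves two ranges of sizes:
\begin{itemize}
\item If $\alpha-1\le h\le\min\{e-1,(\beta-1)/2\}$, the cheater wins with probability at most $1/s$.
\item If $e\le h\le\beta-e$, it wins with probability at most $1/(2s)$.
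\end{itemize}
For $e\le(\beta+1)/2$, the sum of these bounds over all $h$ is
\[
\frac{e-\alpha+1}{s}+\frac{\beta-2e+1}{2s}=\frac{\beta-2\alpha+3}{2s}.
\]
For larger $e$ the second range is empty, and the first contributes at most $\max\{0,\beta-2\alpha+3\}/(2s)$.

Finally, $\beta\le\beta^*-5$ gives $(s-1)(\beta-2\alpha+3)\le\alpha-2(s-1)\le\alpha-2$. Adding $\beta-2\alpha+3$ to both sides gives $s(\beta-2\alpha+3)\le M$. The cheater therefore wins with probability at most
\[
\frac1M\cdot\frac{\max\{0,\beta-2\alpha+3\}}{2s}\le\frac1{2s^2}=\frac1k.\qedhere
\]
\end{proof}

\section{Discussion}

In a ring, a cheater that outnumbers the honest agents need not control the output. In the ranges of Corollary~\ref{cor:steps}, its power against the best protocol depends on how many whole copies of the smallest ring fit into the largest one. The room that is left over does not help it. Tightening the known bounds on $n$ therefore improves the optimal exponent only when $\beta/\alpha$ comes near or crosses an integer.

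Several questions remain open:
\begin{enumerate}
\item In synchronous rings, Corollary~\ref{cor:steps} does not cover the $m$ integers strictly between $(m+1)(\alpha-1)$ and $(m+1)\alpha$. For $m=1$ the single missing value is settled by \cite{AMRS}. What is the answer for $m\ge2$?
\item All our results concern rings. Is the optimal winning probability also a step function in general $2$-connected graphs?
\item Is the polylogarithmic factor in Theorem~\ref{thm:any} necessary for some function?
\item For which other priors, and which other values of $k$, are the inequalities of Theorem~\ref{thm:lower}(a) the only obstacle to equilibrium?
\end{enumerate}

\end{document}
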